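\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\title{Communication Optimal Parallel Algorithms for\\ Fr\'echet Means on Symmetric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Euclidean mean of distributed data can be computed to accuracy $\eps$ from one message of $O(\log(1/\eps))$ bits per machine. We prove that this is impossible on every curved Riemannian symmetric space, and we determine the cost of curvature up to constant factors for every number of rounds. With $r$ rounds, the Fr\'echet mean of data in a convex ball takes
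\[
\Theta\Big(\big(\log\tfrac1\eps\big)^{1+\gamma_r}\Big)\ \text{bits},\qquad \gamma_r=\frac{1}{(1+1/D)^r-1},
\]
where $D\ge2$ is an integer attached to the space. The lower bound holds for arbitrary randomized protocols, and an algorithm based on quantized Taylor surrogates attains it. We also find the tradeoff when all machines sample from the same distribution. The exponent $D$ is in general not the dimension. It equals $2\lfloor d/2\rfloor$ on the sphere $S^d$ and $2p-2$ on positive definite $p\times p$ matrices.
\end{abstract}

\section{Introduction}

Directions, rotations, diffusion tensors, subspaces and planar shapes are all points of curved manifolds, and in each case the manifold is a symmetric space. The basic summary of such data is the Fr\'echet mean, which minimizes the average squared geodesic distance to the observations \cite{Karcher,BP}.

When the observations are stored on several machines, one can either merge local estimates once \cite{ZDW} or exchange messages over several rounds \cite{SSZ,JLY}. Saparbayeva, Zhang and Lin \cite{SZL} carried the second approach to manifolds. Their aim was to respect the geometry while communicating as little as possible, and their first example was the Fr\'echet mean on a sphere.

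This leaves open how much communication the geometry actually requires. For a Euclidean mean, or an extrinsic mean, each machine sends one rounded average. For the intrinsic mean we know of no earlier lower bound beyond the Euclidean one. In particular, it had not been excluded that one well-designed message of the same length is enough.

We answer the question on all symmetric spaces, in the regime where the loss is convex. The manifold is fixed, and $L=\log(1/\eps)$ is large. Our main findings are these.
\begin{enumerate}[label=(\arabic*)]
\item The optimal number of bits with $r$ rounds is of order $L^{1+\gamma_r}$, with constants independent of $r$. On $S^2$, one, two and three rounds cost $L^3$, $L^{9/5}$ and $L^{27/19}$ bits.
\item A bounded number of rounds achieves the Euclidean cost $O(L)$ if and only if the space is flat. Otherwise $\log\log L/\log(1+1/D)+O(1)$ rounds are necessary and sufficient.
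\item With $n$ i.i.d.\ observations per machine, as in \cite{SZL}, the cost of high accuracy is of order $L(L/\log n)^{\gamma_r}$, even if the distribution is known.
\item The exponent $D$ is the growth rate of the space of derivatives of the squared distance. We compute it for several spaces used in statistics.
\end{enumerate}

Section~\ref{sec:related} fixes notation and reviews earlier work. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:rates} states the matching bounds. Section~\ref{sec:ex} evaluates $D$ in examples, and Section~\ref{sec:concl} concludes. The proofs follow the references.

\section{Related work}\label{sec:related}

Let $M$ be a Riemannian symmetric space of dimension $d$ with distance $d_g$, and put $\ell(\theta,x)=d_g(\theta,x)^2$. There are $m\ge2$ machines and $N=mn$ observations in a ball $\Theta\subset M$. Machine $j$ holds $x_{1j},\dots,x_{nj}$. The local losses, the global loss and the mean are
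\[
\cL_j(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,x_{ij}),\qquad
\cL_N=\frac1m\sum_{j=1}^m\cL_j,\qquad
\hat\theta=\arg\min\cL_N .
\]

The method of \cite{JLY} expands $\cL_N$ at the current iterate $\bar\theta$ and takes all derivatives of order two or more from a single machine. Its manifold version \cite{SZL} uses a retraction $\mathcal R$ and minimizes
\[
\tilde\cL_j(\theta)=\cL_j(\theta)-\big\langle\nabla\cL_j(\bar\theta)-\nabla\cL_N(\bar\theta),\mathcal R_{\bar\theta}^{-1}\theta\big\rangle .
\]
For i.i.d.\ Euclidean data each round reduces the error by a factor of about $n^{-1/2}$, so order $L/\log n$ rounds suffice. The analysis in \cite{SZL} bounds the new error by a multiple of the old one. Neither paper proves a lower bound on rounds. When rounds are free, the Euclidean bit complexity is known.

\begin{theorem}[\cite{TL,AK}]
Fix $m$, $d$ and the smoothness and strong convexity constants. Minimizing a sum of $m$ smooth strongly convex functions on $[0,1]^d$ to accuracy $\eps$ takes order $L$ bits. The lower bound already holds for quadratics, and quantized gradient descent attains it in $O(L)$ rounds.
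\end{theorem}

Quantized Newton methods and quantized gradient descent on the sphere appear in \cite{ADA,ADVA}. Lower bounds that exploit high dimension are proved in \cite{AS,DF,GLP}, and one-round bounds for large classes of finitely smooth losses in \cite{SSG}. They do not apply to one prescribed analytic loss on a fixed manifold. For decentralized algorithms on manifolds see \cite{TAV,NU}. Brunel and Serres \cite{BS} estimate a Fr\'echet mean by merging local means, under a symmetry assumption on a common data distribution.

Several of our tools have precedents. Kolmogorov and Tikhomirov \cite{KT} give the entropy bound $L^{d+1}$ for analytic functions, which yields a one-round protocol of that length. Ranks of derivatives were used by Abelson \cite{Abelson} to bound the number of smooth real-valued messages. Our induction on rounds is in the spirit of pointer chasing \cite{NW}, and Lemma~\ref{lem:graph} is an analytic counterpart of the list recovery property of extractor codes \cite{TZ}. We use a Remez-type inequality \cite{NSV}. From transcendence theory we borrow the pairing of a multiplicity estimate \cite{BB,Fischler} with the integrality of a determinant.

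\section{Parallel optimization with Taylor surrogates}\label{sec:alg}

High-order global derivatives are avoided in \cite{JLY,SZL} because they are expensive to send. We begin by counting how many of them carry independent information. Fix $o\in M$ and define a space of germs at $o$ and its dimension by
\[
V_k=\operatorname{span}_{\CC}\big\{x\mapsto\partial_\theta^\alpha\ell(o,x):|\alpha|\le k\big\},\qquad \rho(k)=\dim V_k .
\]
The number $\rho(k)$ depends neither on the coordinates nor on $o$. By Lemma~\ref{lem:hilbert} below, it is a polynomial in $k$ for large $k$. We let $D=D(M)\le d$ be the degree of this polynomial. Thus $ck^D\le\rho(k)\le Ck^D$ for $k\ge1$.

Assume that $\ell$ is analytic near $\Theta\times\Theta$ and $\mu$-strongly convex in $\theta$. Condition 1 of Section~\ref{sec:rates} guarantees both. Suppose we know that $\hat\theta$ is within $e^{-\lambda}$ of $\bar\theta\in\Theta$, where $\lambda$ exceeds a suitable constant, and we want accuracy $e^{-\lambda'}$ with $\lambda'\ge\lambda$. Put $\delta=\mu e^{-2\lambda'}/4$.

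By compactness, the functions $u\mapsto\ell(\exp_{\bar\theta}u,x)$ are holomorphic and uniformly bounded on a complex ball of fixed radius. So on $|u|\le e^{-\lambda}$, the Taylor polynomial of $\cL_j$ of degree $k=\lceil C\lambda'/\lambda\rceil$ has error at most $Ce^{-k\lambda/2}\le\delta/2$. Linear relations among the derivatives $\partial^\alpha_\theta\ell(\bar\theta,\cdot)$ persist on $\Theta$ by analytic continuation. Hence, whatever the data are, this polynomial lies in one fixed space of dimension $\rho(k)$. It is bounded by $C$ on the ball. Take a $\delta/2$-net of all such polynomials in the supremum norm on the ball. The usual volume bound gives a codebook $\mathcal N(\bar\theta,\lambda,\lambda')$ with
\begin{equation}\label{eq:code}
\log_2\#\mathcal N(\bar\theta,\lambda,\lambda')\le C\rho(k)\lambda'\le C\lambda'(\lambda'/\lambda)^D
\end{equation}
that approximates every local loss within $\delta$ on the ball.

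Each machine sends the index of its approximation. A minimizer of the average of these approximations has excess loss at most $2\delta$. By strong convexity it is within $(4\delta/\mu)^{1/2}=e^{-\lambda'}$ of $\hat\theta$.

We repeat this step along a schedule of precisions. For $D\ge1$ and an initial precision $\lambda_0\le L$, set
\begin{equation}\label{eq:schedule}
\gamma_r=\frac1{(1+1/D)^r-1},\qquad b=(L/\lambda_0)^{\gamma_r},\qquad
\lambda_s=\max\Big\{\lambda_0,\ 2^{s-r}L\,b^{\,1-(1+1/D)^{r-s}}\Big\}.
\end{equation}

\begin{algorithm}[h]
\caption{Quantized Taylor surrogates}\label{alg}
Start with $\theta_0\in\Theta$ within $e^{-\lambda_0}$ of $\hat\theta$\;
\For{$s=1,\dots,r$}{
If $\lambda_s=\lambda_0$, set $\theta_s=\theta_0$ and skip the round\;
Each machine $j$ broadcasts an approximation $\tilde\cL_j\in\mathcal N(\theta_{s-1},\lambda_{s-1},\lambda_s)$ of $\cL_j$\;
By a common rule, all machines choose a minimizer $\theta_s$ of $\sum_j\tilde\cL_j$ on $\{\theta\in\Theta:d_g(\theta,\theta_{s-1})\le e^{-\lambda_{s-1}}\}$\;
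}
Return $\theta_r$\;
\end{algorithm}

The starting point is not needed if the first active round is modified. For arbitrary data, take $\lambda_0$ constant, cover $\Theta$ by boundedly many balls of radius $e^{-\lambda_0}$, send an approximation on each, and minimize over all of them. For i.i.d.\ data, take $\lambda_0=\frac14\log n$. Each machine then centers its ball at its own local mean, rounded to accuracy $1/n$, and sends that center too. The minimization is over the intersection of these balls with $\Theta$.

\section{Optimal communication rates}\label{sec:rates}

We work under the following conditions.
\begin{enumerate}
\item $\Theta$ is a closed ball of radius $R>0$ with $2R<\min\{\operatorname{inj}M,\ \pi/(2\sqrt\kappa)\}$, where $\kappa\ge0$ is an upper bound on the sectional curvature. On a Hadamard manifold any radius is allowed. Then $\ell$ is analytic near $\Theta\times\Theta$ and strongly convex in $\theta$. Every probability measure on $\Theta$ has a unique mean, which lies in $\Theta$ and is a zero of the gradient \cite{Karcher,Afsari}.

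\item In each round of a protocol, all machines simultaneously broadcast binary messages. A message may be any measurable function of the sender's data, the earlier messages, and public and private coins. Given the past and the public coins, a sender's possible messages form a prefix-free set. After $r$ rounds, machine 1 computes $\tilde\theta$ from everything it knows. The protocol succeeds if $d_g(\tilde\theta,\hat\theta)\le\eps$. Its cost is the largest total number of bits that one machine can send.

\item The data follow one of two models.
\begin{itemize}
\item \emph{Heterogeneous.} We have $n\ge1/\eps$, and the protocol must succeed with probability at least $2/3$ on every data set. Put $L_0=1$.
\item \emph{I.i.d.} The data are drawn independently from a fixed law $P$ on $\Theta$ that dominates a positive multiple of the volume measure near its mean. We have $n\ge\max\{3,L^{5d}\}$ and $m\le n^8$. The success probability, at least $2/3$, includes the randomness of the data. Put $L_0=\log n$.
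\end{itemize}
\end{enumerate}
Let $B_r(\eps)$ be the least cost of such a protocol with $r$ rounds.

\begin{theorem}\label{thm:main}
Let $M$ be a symmetric space that is not flat. Then $D\ge2$, and there are positive constants $c,C,C_0$ such that, for all $r\ge1$ and $L=\log(1/\eps)\ge C_0L_0$,
\[
c\,L\Big(\frac{L}{L_0}\Big)^{\gamma_r}\ \le\ B_r(\eps)\ \le\ C\,L\Big(\frac{L}{L_0}\Big)^{\gamma_r},
\qquad \gamma_r=\frac1{(1+1/D)^r-1}.
\]
The constants depend only on $(M,\Theta,m)$ in the heterogeneous model and on $(M,\Theta,P)$ in the i.i.d.\ model. Algorithm~\ref{alg} attains the upper bound. It is deterministic and does not use $P$.
\end{theorem}

If $M$ is flat, one round with $O(L)$ bits suffices. Otherwise the cost is $O(L)$ exactly when $\gamma_r\log(L/L_0)$ is bounded, which gives the following.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, fix a sufficiently large $C_*$. The least $r$ with $B_r(\eps)\le C_*L$ is
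\[
\frac{\log\log(L/L_0)}{\log(1+1/D)}+O(1).
\]
\end{corollary}

For i.i.d.\ data this is doubly exponentially smaller than the $L/\log n$ rounds given by a contraction factor $n^{-1/2}$. For heterogeneous data, the cost of curvature appears already at statistical accuracy.

\begin{corollary}\label{cor:stat}
Let $M$ be as in Theorem~\ref{thm:main}. Fix $m$ and a sufficiently large $C_*$. Suppose machine $j$ draws $n$ independent points from an unknown law $P_j$ on $\Theta$. Consider estimating the mean of $\frac1m\sum_jP_j$ within $C_*n^{-1/2}$, with probability at least $2/3$ for all $P_1,\dots,P_m$. For large $n$, the least cost of doing so in $r$ rounds is of order $(\log n)^{1+\gamma_r}$.
\end{corollary}

The idea of the lower bound is as follows. Suppose a machine can locate $\hat\theta$ only within a set of measure $e^{-\lambda}$. We show that its gradients at about $(\lambda'/\lambda)^D$ typical points of that set are nearly independent at resolution $e^{-\lambda'}$. To help another machine reach that resolution, it must describe a constant fraction of them. This costs as much as \eqref{eq:code}.

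\section{Examples}\label{sec:ex}

\begin{theorem}\label{thm:D}
The exponent $D$ is $0$ on flat spaces and at least $2$ on all other symmetric spaces. On a product it is the maximum over the factors. Moreover:
\begin{enumerate}[label=(\alph*)]
\item $D=2\lfloor d/2\rfloor$ on the sphere $S^d$ and on the hyperbolic space $H^d$.
\item $D=2p-2$ on real positive definite $p\times p$ matrices with the affine-invariant metric.
\item $D=2p$ on the planar shape space $\CC P^p$.
\item $2p-6\le D\le2p-2$ on the Grassmannian of $q$-planes in $\R^p$, for $p\ge5$ and $2\le q\le p-2$.
\end{enumerate}
\end{theorem}

\subsection{Fr\'echet means on spheres}

The extrinsic and intrinsic means, which are treated side by side in \cite{SZL}, have different communication complexity. The first needs one message of $O(L)$ bits. The second needs order $L^{2\lfloor d/2\rfloor+1}$ bits in one round, however small the ball $\Theta$ is. Parity enters because on an odd-dimensional sphere a polynomial in the Laplacian annihilates every local loss. On an even-dimensional sphere the local losses satisfy no common linear differential equation. The table gives the heterogeneous costs in low dimensions.

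\begin{center}
\begin{tabular}{lcccc}
\toprule
Space & $D$ & $r=1$ & $r=2$ & $r=3$\\
\midrule
$\R^d$ & 0 & $L$ & $L$ & $L$\\
$S^2$, $S^3$, $SO(3)$, $H^2$, $H^3$ & 2 & $L^3$ & $L^{9/5}$ & $L^{27/19}$\\
$S^4$, $S^5$, positive definite $3\times3$ matrices & 4 & $L^5$ & $L^{25/9}$ & $L^{125/61}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Positive definite matrices and Grassmannians}

On these spaces $D$ can be far below the dimension. Positive definite matrices have dimension $p(p+1)/2$, yet one round costs only order $L^{2p-1}$. For diffusion tensors this is $L^5$, compared with $L^7$ from the general entropy bound \cite{KT}. On Grassmannians the exponent is within four of $2p-2$ throughout the stated range of $q$.

\section{Conclusion}\label{sec:concl}

On a symmetric space, one integer determines the whole tradeoff between rounds and bits for the Fr\'echet mean. Curvature always makes interaction valuable, and no protocol beats quantized Taylor surrogates by more than a constant factor.

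Our results concern a fixed manifold and data in a convex ball. We do not track how the constants depend on the dimension, and we do not charge for local computation. The exact value of $D$ on Grassmannians remains open. We also do not know whether every curved analytic metric, symmetric or not, forces more than $O(L)$ bits in one round.

\section*{Proof of Theorem~\ref{thm:main}}

Positive constants $c,C$ may change from line to line. They never depend on $k,\lambda,n,r$ or $\eps$. We prove the two bounds assuming $D\ge1$. That $D\ge2$ on curved spaces is shown with Theorem~\ref{thm:D}. Since $\gamma_r\le D$, multiplying $L$ or $L_0$ by a constant changes the bounds only by a constant.

\begin{lemma}\label{lem:hilbert}
Put $f=\ell(o,\cdot)$.
\begin{enumerate}[label=(\alph*)]
\item $V_k$ is spanned by the functions $X_1\cdots X_sf$, where $0\le s\le k$ and the $X_i$ are Killing fields.
\item Let $I_k$ consist of the degree-$k$ homogeneous parts of the polynomials $p$ of degree at most $k$ with $p(\partial_\theta)\ell(o,\cdot)=0$. Then $I=\bigoplus_kI_k$ is an ideal. Let $\cZ\subset T_o^*M\otimes\CC$ be its zero set. For large $k$, $\rho(k)$ is a polynomial of degree $D=\dim\cZ$.
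\item $D$ is zero on flat spaces and is the maximum over the factors on a product. It does not increase on passing to a totally geodesic submanifold.
\end{enumerate}
\end{lemma}

\begin{proof}
Invariance of the distance gives $X_\theta\ell=-X_x\ell$ for a Killing field $X$. Killing fields span $T_oM$, so every derivative of order at most $k$ at $o$ is a combination of the functionals $\varphi\mapsto X_1\cdots X_s\varphi(o)$ with $s\le k$. This proves (a).

Applying $X_x$ to a relation gives a new relation, whose top part is multiplied by $-X(o)$. So $I$ is an ideal. The codimension of $I_k$ among forms of degree $k$ is $\rho(k)-\rho(k-1)$, and (b) is the theorem on Hilbert polynomials.

For (c), $\ell$ is locally a quadratic polynomial on a flat space and a sum on a product. Its restriction to a totally geodesic submanifold is locally the squared distance there.
\end{proof}

\subsection*{The upper bound}

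Write $t_s$ for the second entry of the maximum in \eqref{eq:schedule}. Then $t_s$ is increasing, $t_0=2^{-r}\lambda_0$, $t_r=L$, and
\[
t_s(t_s/t_{s-1})^D=2^{D+s-r}Lb .
\]
In an active round $\lambda_s=t_s$ and $\lambda_{s-1}\ge t_{s-1}$. By \eqref{eq:code} the total cost is at most $CLb$. Correctness was shown in Section~\ref{sec:alg}, provided the region searched in the first active round contains $\hat\theta$. For heterogeneous data this is automatic.

For i.i.d.\ data let $\theta^*$ be the mean of $P$. By Hoeffding's inequality, $\max_j\|\nabla\cL_j(\theta^*)\|\le n^{-1/3}$ with probability at least $1-2dm\exp(-cn^{1/3})\ge2/3$. On this event, strong convexity puts $\hat\theta$ and all local means within $Cn^{-1/3}$ of $\theta^*$. So all the initial balls, of radius $n^{-1/4}$, contain $\hat\theta$. Each center costs $O(\log n)=O(L)$ bits.

\subsection*{The lower bound: analytic preparation}

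The universal cover of $M$ splits as $M_0\times M'$, with $M_0$ irreducible and $D(M_0)=D$. The ball $\Theta$ lifts isometrically, and the $M_0$-component of the mean is the mean of the $M_0$-components. A protocol for $M$ therefore gives one for $M_0$. Each machine supplies the missing components, either as the center of the ball or by sampling from their conditional law under $P$. The conditions of Section~\ref{sec:rates} pass to $M_0$. So we assume that $M$ is irreducible.

Let $o$ be the center of $\Theta$ in the heterogeneous model and the mean of $P$ in the i.i.d.\ model. We use normal coordinates at $o$. Let $Q=[-1,1]^d$, and let $U\subset\Omega\subset\CC^d$ be the closed polydiscs of radii $1$ and $20d$. Rescale the coordinates so that $Q\subset\Theta$ and $\ell$ is holomorphic near $\Omega\times\Omega$. In the i.i.d.\ model we also arrange that $P$ dominates a multiple of Lebesgue measure on $Q$.

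We normalize Lebesgue measure $|\cdot|$ on $\R^d$ so that $|Q|=1$. From now on $\nabla$ is the coordinate gradient in $\theta$.

\begin{lemma}\label{lem:remez}
Let $g$ be holomorphic near $\Omega$, with $\sup_\Omega|g|\le1$ and $\sup_U|g|\ge e^{-A}$, where $A\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For $\lambda\ge1$, we have $|\{u\in Q:|g(u)|<e^{-CA\lambda}\}|\le e^{-\lambda}$.
\item Every $cA^{-2}$-dense subset of $Q$ contains a point where $|g|\ge e^{-CA}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two-constants theorem, applied to one variable at a time, gives $u_0\in Q$ with $|g(u_0)|\ge e^{-CA}$. Restrict $g$ to a line through $u_0$. By Cartan's minimum modulus theorem \cite[Lecture 11]{Levin}, the part of the line in $Q$ where $|g|<e^{-CA\lambda}$ has length at most $ce^{-\lambda}$. Integration in polar coordinates gives (a).

For (b), a Taylor polynomial $p$ of degree $CA$ approximates $g$ on $Q$ within $|g(u_0)|/8$. Markov's polynomial inequality bounds its gradient on $Q$ by $CA^2\sup_Q|p|$. So $|p|\ge\frac12\sup_Q|p|$ at some point of the dense set, and there $|g|\ge|g(u_0)|/4$.
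\end{proof}

The definition of $D$ concerns exact linear independence. The next lemma shows that half of this independence survives at precision $e^{-Ck}$. For a functional $\cD\varphi=p(\partial)\varphi(o)$, let $\|\cD\|$ be its norm on holomorphic functions with the supremum norm on $U$. Put $h_{\cD}(x)=\cD\,\ell(\cdot,x)$.

\begin{lemma}\label{lem:arith}
For each $k\ge1$ there is a complex space $E_k$ of such functionals with $\dim E_k\ge\rho(k)/2$ and
\[
\sup_U|h_{\cD}|\ge e^{-Ck}\|\cD\|\qquad\text{for all }\cD\in E_k .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates with rational Taylor coefficients.}
Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the semisimple Lie algebra of Killing fields, and $\sigma$ its involution at $o$. For $g$ near the identity put $R(g)=\Ad(g)\,\sigma\Ad(g)^{-1}\sigma$. This depends only on the point $g\cdot o$. Also $R(\exp u)=e^{2\ad u}$ for $u\in\mathfrak p$, and $R(g)^{-1}R(g')$ is conjugate to $R(g^{-1}g')$. By irreducibility the metric is a multiple of the Killing form. So for small $u,v\in\mathfrak p$ and a constant $c_M\ne0$,
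\begin{equation}\label{eq:trace}
\ell(\exp u\cdot o,\ \exp v\cdot o)=c_M\tr\log^2\big(e^{-2\ad u}e^{2\ad v}\big).
\end{equation}
This formula extends holomorphically to $\mathfrak p_{\CC}$.

The involution $\sigma$ preserves a Borel subalgebra of $\mathfrak g_{\CC}$ and a Cartan subalgebra in it \cite[Theorem 7.5]{Stein}. It therefore permutes suitably scaled Chevalley generators $e_i,f_i$ up to sign, and has a rational matrix in a Chevalley basis. The rational span of that basis is spanned by nilpotent elements, namely the root vectors and the elements $e^{\ad e_i}f_i$. Choose $Y_1,\dots,Y_d$ among them whose $\mathfrak p_{\CC}$-components form a basis. Put
\[
R(z)=R\big(\exp(z_1Y_1)\cdots\exp(z_dY_d)\big).
\]
Then $R(z)=e^{2\ad u(z)}$ for a local biholomorphism $z\mapsto u(z)\in\mathfrak p_{\CC}$. By nilpotency, the entries of $R(z)^{\pm1}$ are polynomials over $\mathbb Q$. In these coordinates
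\[
\ell/c_M=\tr\log^2\big(R(z)^{-1}R(w)\big)=\sum_{\alpha,\beta}a_{\alpha\beta}z^\alpha w^\beta .
\]
The polynomial matrix $W=R(z)^{-1}R(w)-1$ has no constant term, and $\log^2(1+W)=\sum_{i,j\ge1}(-W)^{i+j}/(ij)$. Let $\nu$ be a common denominator for the coefficients of $W$. For $t\ge1$, the $a_{\alpha\beta}$ with $|\alpha|+|\beta|\le t$ then have the common denominator $\nu^t\operatorname{lcm}(1,\dots,t)^2\le e^{Ct}$. By Cauchy's estimates they have modulus at most $e^{Ct}$.

\emph{Step 2: a bound on the order of vanishing.}
We use Shidlovsky's lemma in the following form (\cite{BB}; see \cite[Theorem 5]{Fischler}). Let $y_1,\dots,y_e$ be holomorphic at $0$ and solve a first-order linear differential system with coefficients in $\CC(t)$. If the $p_j$ are polynomials of degree at most $s$, then $\sum_jp_jy_j$ is either zero or vanishes at $0$ to order at most $e(s+1)+C$. Here $C$ depends only on the system.

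We have $f(w)=c_M\sum_i\log^2\zeta_i(w)$, where the eigenvalues $\zeta_i$ of $R(w)$ are algebraic over $\CC(w)$. All derivatives of $f$ lie in the span of $1,\log\zeta_i,\log^2\zeta_i$ over a fixed finite extension of $\CC(w)$. Hence finitely many derivatives $y_1=f,y_2,\dots,y_e$ span all the others over $\CC(w)$.

A Killing field $X$ moves $R(w)$ with velocity $(\ad X)R(w)-R(w)\sigma(\ad X)\sigma$, which is polynomial in $w$. Since $dR(0)$ is injective, Cramer's rule shows that $X$ has rational components in the coordinates $w$. Let the polynomial $\Delta(w)$ clear the denominators of these components and of the relations expressing $\partial_iy_j$ through $y_1,\dots,y_e$. By Lemma~\ref{lem:hilbert}(a) and induction, every $h\in V_k$ satisfies
\[
\Delta^{2k}h=\sum_jp_jy_j,\qquad\deg p_j\le Ck .
\]
Fix $v\in\CC^d$ with coordinates algebraically independent over $\mathbb Q$ and with $\Delta(tv)\not\equiv0$. The functions $y_j(tv)$ solve a linear system over $\CC(t)$. If $h\ne0$ has rational Taylor coefficients, then $h(tv)$ has the same order at $0$ as $h$. Shidlovsky's lemma bounds this order by $C_1k$.

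\emph{Step 3: singular values.}
Let $\mathbf A=(a_{\alpha\beta})$, with $|\alpha|\le k$ and $|\beta|\le C_1k$. Its left kernel has a rational basis. By Step 2, each vector of that basis corresponds to the zero function in $V_k$. So $\mathbf A$ has rank $\rho=\rho(k)$.

By Step 1, a nonzero $\rho\times\rho$ minor has modulus at least $e^{-Ck\rho}$. The product of the nonzero singular values is at least as large, and each singular value is at most $e^{Ck}$. Hence the largest $\lceil\rho/2\rceil$ of them are at least $e^{-3Ck}$.

Let $E_k$ consist of the functionals $\sum_\alpha\xi_\alpha\partial_z^\alpha/\alpha!$, with $\xi$ in the complex span of the corresponding left singular vectors. Cauchy's estimates on a small $z$-polydisc inside $U$ give $\|\cD\|\le e^{Ck}\|\xi\|$ and $\|\xi^T\mathbf A\|\le e^{Ck}\sup_U|h_{\cD}|$. The lemma follows.
\end{proof}

Call $(\theta_1,\dots,\theta_K)\in Q^K$ \emph{$A$-separated} if, for all $w_1,\dots,w_K\in\R^d$, the function
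\[
h_w(x)=\sum_{i=1}^Kw_i\cdot\nabla\ell(\theta_i,x)
\]
has oscillation at least $e^{-A}\max_i\|w_i\|$ on $Q$. The Riemannian gradient of $\ell$ is $-2\log_\theta x$. So, by compactness, every single point is $C$-separated.

\begin{lemma}\label{lem:sep}
Let $k\ge C$, $\lambda\ge1$ and $K=\lceil ck^D\rceil$. If $T\subset Q$ and $|T|\ge e^{-\lambda}$, then the $Ck\lambda$-separated tuples in $T^K$ have measure at least $(|T|/8)^K$.
\end{lemma}

\begin{proof}
Let $Z$ be a space of smooth functions on $Q$ with $\dim Z\le2dK$. We first show that, for all $\theta\in Q$ outside a set of measure $e^{-\lambda}/4$,
\begin{equation}\label{eq:new}
\sup_Q\big|w\cdot\nabla\ell(\theta,\cdot)-\varphi\big|\ge e^{-Ck\lambda}\|w\|\qquad\text{for all }w\in\R^d,\ \varphi\in Z .
\end{equation}

Let $Z'$ be spanned by $\ell(o,\cdot)$ and all $X_1\cdots X_s\varphi$, with $\varphi\in Z$, $0\le s<d$ and Killing fields $X_i$. Then $\dim Z'\le CK<\rho(k)/2$ if $c$ is small and $k$ is large. Fix a smooth cutoff $0\le\chi\le1$, supported in the interior of $Q$ and equal to $1$ on a set of measure $3/4$. By counting dimensions, there is $\cD\in E_k$ with $\|\cD\|=1$ such that $\psi=\chi\overline{h_{\cD}}$ integrates to zero against $Z'$. The function $h_{\cD}$ is bounded by $C$ on $\Omega$, so the derivatives of $\psi$ up to order $d$ are bounded by $C$.

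Put $F(\theta)=\int_Q\psi(x)\ell(\theta,x)\,dx$. By Lemmas~\ref{lem:arith} and~\ref{lem:remez}(a),
\[
\sup_U|F|\ge|\cD F|=\int_Q\chi|h_{\cD}|^2\ge e^{-Ck}.
\]
Since $F(o)=0$, some partial derivative satisfies $\sup_U|\partial_aF|\ge e^{-Ck}$. It is bounded by $C$ on $\Omega$. Lemma~\ref{lem:remez}(a) then gives $|\partial_aF(\theta)|\ge e^{-Ck\lambda}$ outside a set of measure $e^{-\lambda}/4$.

Fix such a $\theta$ and a unit vector $w$. If an isometry $g$ fixes $\theta$, then $w\cdot\nabla\ell(\theta,gx)=(dg^{-1}w)\cdot\nabla\ell(\theta,x)$. So the Killing fields vanishing at $\theta$ act on the functions $w\cdot\nabla\ell(\theta,\cdot)$ through the isotropy representation on $w$. That representation is irreducible, so products of fewer than $d$ such fields, applied to $w$, span $\R^d$. Hence some linear combination $Y$ of these products satisfies
\[
Y\big[w\cdot\nabla\ell(\theta,\cdot)\big]=\partial_{\theta_a}\ell(\theta,\cdot).
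\]
By compactness in $(\theta,w)$, its coefficients can be taken bounded. For $\varphi\in Z$ we have $Y\varphi\in Z'$, and therefore
\[
\partial_aF(\theta)=\int_Q\psi\,Y\big[w\cdot\nabla\ell(\theta,\cdot)-\varphi\big].
\]
Integration by parts bounds this by $C\sup_Q|w\cdot\nabla\ell(\theta,\cdot)-\varphi|$, which proves \eqref{eq:new}.

Now draw $2K$ independent uniform points of $T$. Call a point good if it satisfies \eqref{eq:new} with $Z$ spanned by the constants and the components of $\nabla\ell(\theta',\cdot)$ at all the other points $\theta'$. Each point is good with probability at least $3/4$. By Markov's inequality, at least $K$ points are good with probability at least $1/2$. Any $K$ good points form a separated tuple. By symmetry, the first $K$ points are separated with probability at least $\frac12\binom{2K}{K}^{-1}\ge8^{-K}$.
\end{proof}

\subsection*{The lower bound: random inputs}

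\emph{Heterogeneous model.} We give each machine a probability measure $P_j$ instead of a sample. We write $\cL_j=\int\ell(\cdot,x)\,dP_j(x)$, and let $\hat\theta$ minimize the average of these losses. Each machine can draw $n$ points from its measure and run the given protocol. By Chebyshev's inequality and strong convexity, the sample mean is within $Cn^{-1/2}$ of $\hat\theta$ with probability at least $0.99$. Since $n\ge1/\eps$, we obtain a protocol for measures with accuracy $\eps^{1/3}$ and success probability at least $0.65$. We rename this accuracy $\eps$. The same simulation gives the lower bound of Corollary~\ref{cor:stat}. Its upper bound follows by running Algorithm~\ref{alg} with $\eps=n^{-1/2}$.

Fix points $y_1,y_2,\dots$ in $Q$ whose first $t$ terms are $Ct^{-1/d}$-dense for every $t$. The machines receive independent copies of
\[
\delta_o+\tau\sum_{i\ge1}\xi_i\,i^{-2}(\delta_{y_i}-\delta_o),
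\]
with the $\xi_i$ independent and uniform on $[0,1]$. For a small constant $\tau>0$ this is a probability measure, and strong convexity gives $\hat\theta\in Q$.

\emph{I.i.d.\ model.} Write $P$ as a mixture of the uniform law on $Q$, with positive weight, and another law. Label each observation by the component it came from. Split $Q$ into $\lfloor n^{1/(2d)}\rfloor^d$ equal cubes. Let $\mathcal E_j$ be the event that each cube contains a uniform-labeled point of machine $j$. We condition on $\mathcal E_1\cap\mathcal E_2$, which keeps the machines independent. These events and the event $\hat\theta\in Q$ have probability tending to one with $n$.

In both models, if $C_0$ is large, the protocol succeeds and $\hat\theta\in Q$ with probability at least $0.6$. In the next two lemmas $j\in\{1,2\}$.

\begin{lemma}\label{lem:density}
Let $(\theta_1,\dots,\theta_K)$ be $A$-separated, with $L_0+\log K\le A\le L$. Then $(\nabla\cL_j(\theta_i))_{i\le K}$ has a density on $\R^{dK}$ bounded by $e^{CKA}$.
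\end{lemma}

\begin{proof}
Let $w\in\R^{dK}$ be a unit vector. The function $h_w$ and its first derivatives are bounded by $C\sqrt K$ on $\Omega$. Its oscillation on $Q$ is at least $e^{-A}/\sqrt K$. Since $K\le e^A$, Lemma~\ref{lem:remez}(b) shows that every $cA^{-2}$-dense subset of $Q$ contains points $y,y'$ with
\begin{equation}\label{eq:net}
|h_w(y)-h_w(o)|\ge e^{-CA},\qquad\|dh_w(y')\|\ge e^{-CA}.
\end{equation}

We condition so that the vector of gradients becomes $\Phi(\xi)$, where $\xi$ is uniform on a cube in $\R^t$ of side $\eta\ge e^{-CA}$, and $t\le e^{CA}$. We will arrange two properties, for some $\varsigma\ge e^{-CA}$.
\begin{enumerate}[label=(\roman*)]
\item $\|d\Phi^Tw\|\ge\varsigma$ for all unit vectors $w$.
\item $d\Phi$ varies over the cube by at most $\varsigma'=\varsigma/(2\sqrt{dKt})$ in operator norm.
\end{enumerate}

In the heterogeneous model, condition on all $\xi_i$ with $i>t=\lceil CA^{2d}\rceil$. Then $\eta=1$, $\Phi$ is affine, and $w\cdot\partial_i\Phi=\tau i^{-2}(h_w(y_i)-h_w(o))$. So (i) follows from \eqref{eq:net}, and (ii) is trivial.

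In the i.i.d.\ model, refine the partition defining $\mathcal E_j$ into cubes of side $\eta$. Condition on the labels, on the points of the other component, and on the small cube containing each uniform point. This determines $\mathcal E_j$. Let $\xi$ list the coordinates of the uniform points. The derivative of $w\cdot\Phi$ with respect to a point $x$ is $dh_w(x)/n$. These points are $Cn^{-1/(2d)}$-dense, and $Cn^{-1/(2d)}\le CL^{-5/2}\le cA^{-2}$. As $n\le e^A$, \eqref{eq:net} gives (i) with $\varsigma$ independent of $\eta$. The entries of $d\Phi$ vary by at most $C\eta$, so (ii) holds for some $\eta\ge e^{-CA}$.

At the center of the cube, choose the $dK$ columns of $d\Phi$ whose determinant has the largest modulus. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. By (i), the chosen submatrix has least singular value at least $2\varsigma'$. Freeze the other coordinates. By (ii), $\Phi$ is injective in the chosen coordinates, with Jacobian of modulus at least $(\varsigma')^{dK}$. The density is therefore at most $(C/(\varsigma'\eta))^{dK}\le e^{CKA}$. Averaging over the conditioning preserves this bound.
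\end{proof}

\begin{lemma}\label{lem:graph}
Let $\lambda\ge L_0$ and $C\lambda\le\lambda'\le L$. For every measurable $S\subset Q\times\R^d$ with $|S|\le e^{-\lambda'}$,
\[
\PP\Big(\big|\{\theta\in Q:(\theta,\nabla\cL_j(\theta))\in S\}\big|\ge e^{-\lambda}\Big)\le\exp\big(-c\lambda'(\lambda'/\lambda)^D\big).
\]
\end{lemma}

\begin{proof}
Let $T$ be the random subset of $Q$ in the statement, and $p$ the probability to be bounded. Put $k=\lfloor\lambda'/(2C_2\lambda)\rfloor$ for a large constant $C_2$. Take $K$ and $A=Ck\lambda$ from Lemma~\ref{lem:sep}. Enlarging first this $C$ and then $C_2$, we have $L_0+\log K\le A\le L$.

Consider the expected measure of the $A$-separated tuples in $T^K$. Lemma~\ref{lem:sep} bounds it from below. Fubini's theorem and Lemma~\ref{lem:density} bound it from above. With $S_\theta$ the section of $S$ over $\theta$, we get
\[
p\,(e^{-\lambda}/8)^K\le e^{CKA}\int_{Q^K}\prod_{i=1}^K|S_{\theta_i}|\,d\theta_1\cdots d\theta_K\le e^{CKA-K\lambda'} .
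\]
Thus $p\le\exp(-K(\lambda'-C_2k\lambda))\le e^{-K\lambda'/2}$. Finally, $K\ge c(\lambda'/\lambda)^D$.
\end{proof}

\subsection*{The lower bound: induction on rounds}

Let the protocol have cost $B$. Fix all coins and the inputs of machines $3,\dots,m$ so that the probability of success with $\hat\theta\in Q$ is still at least $0.6$. The inputs $a_1,a_2$ of the first two machines remain independent. Let $\Pi_s$ be the transcript after $s$ rounds. It is determined by the messages of these two machines, so it takes at most $4^B$ values.

The inputs that produce a given transcript form a product set, whose $j$th factor consists of the inputs consistent with machine $j$'s messages. This has two consequences.
\begin{enumerate}[label=(R\arabic*)]
\item $a_1$ and $a_2$ are independent given $\Pi_s$.
\item The law of $a_j$ given $\Pi_{s+1}$ is determined by $\Pi_s$ and machine $j$'s new message, hence by $(\Pi_s,a_j)$.
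\end{enumerate}

\emph{Cells.} Put $g_1=\nabla\cL_1$ and $g_2=-\sum_{j\ge2}\nabla\cL_j$ on $Q$. Then $g_j$ depends only on $a_j$ and is $Cm$-Lipschitz, and $g_1(\hat\theta)=g_2(\hat\theta)$. Lemma~\ref{lem:graph} applies to both graphs, since the graph of $g_2$ is the image of that of $\nabla\cL_2$ under a fixed measure-preserving map.

Split $Q$ into $J=\lceil1/\eps\rceil^d\ge e^L$ equal subcubes, and tile $\R^d$ by cubes of the same size. A \emph{cell} is a product of one cube of each kind, and has measure $J^{-2}$. Let $\Gamma_j$ be the set of cells that meet the graph of $g_j$. Put $\Lambda=(Cm)^d$. By the Lipschitz bound, each cell $z$ has a fixed enlargement $z^+$, made of at most $\Lambda$ cells, with the following property. If $z\in\Gamma_j$, then $z^+$ contains the whole graph of $g_j$ over the subcube below $z$. In particular $\Gamma_j$ has at most $\Lambda$ cells over each subcube.

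When $\hat\theta\in Q$, let $z^*$ be the cell containing $(\hat\theta,g_1(\hat\theta))$. Then $z^*\in\Gamma_1\cap\Gamma_2$. Events involving $z^*$ are understood to include $\hat\theta\in Q$.

\emph{Heavy cells.} We use a new sequence of precisions. Take $\lambda_0=C_3L_0$ with $C_3$ large, so that $\Lambda\le e^{\lambda_0/4}$. In the i.i.d.\ model this uses $m\le n^8$. Take $C_0\ge2C_3$, so that $\lambda_0\le L/2$. For a large constant $C_4$ define
\[
B'=C_4(B+L),\qquad\lambda_{s+1}=\big(B'\lambda_s^D\big)^{1/(D+1)} .
\]
This sequence is increasing. The heavy cells of machine $j$ after $s$ rounds are
\[
H_{j,s}=\big\{z:\PP(z\in\Gamma_j\mid\Pi_s)>e^{\lambda_s}/J\big\}.
\]
Since $\#\Gamma_j\le\Lambda J$, we have $\#H_{j,s}\le\Lambda J^2e^{-\lambda_s}$. Apply Lemma~\ref{lem:density} with $K=1$ and $A=CL_0$ at the center of a subcube. It gives $\PP(z\in\Gamma_j)\le e^{CL_0}\Lambda/J$, so $H_{j,0}$ is empty when $C_3$ is large.

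Given $a_1$ and the output, success confines $z^*$ to at most $C\Lambda$ cells of $\Gamma_1$. Given $a_1$, there are at most $4^B$ possible outputs. Hence $0.6\le4^BC\Lambda e^{\lambda_0}/J\le C4^Be^{-3L/8}$, and so
\begin{equation}\label{eq:trivial}
B\ge cL .
\end{equation}

\emph{The induction.} We claim that $\lambda_r>L/2$. Suppose not. Then $\lambda_{s+1}/\lambda_s\ge C_4^{1/(D+1)}$ for all $s<r$. Put $p_s=\max_j\PP(z^*\in H_{j,s})$, so that $p_0=0$. Fix $s<r$ and let $G=\Gamma_1\cap H_{1,s+1}$.

We first show that $G$ is usually small. Let $H$ be one of the at most $4^B$ possible values of $H_{1,s+1}$. The set $S=\bigcup_{z\in H}z^+$ has measure at most $\Lambda^2e^{-\lambda_{s+1}}\le e^{-\lambda_{s+1}/2}$. If $\#(\Gamma_1\cap H)\ge\Lambda Je^{-2\lambda_s}$, then the graph of $g_1$ lies in $S$ over a set of measure at least $e^{-2\lambda_s}$. Apply Lemma~\ref{lem:graph} with $(\lambda,\lambda')=(2\lambda_s,\lambda_{s+1}/2)$, and note that $\lambda_{s+1}(\lambda_{s+1}/\lambda_s)^D=B'$. For large $C_4$, a union bound over $H$ gives
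\[
\PP\big(\#G\ge\Lambda Je^{-2\lambda_s}\big)\le4^Be^{-cB'}\le e^{-L}.
\]

Next condition on $(\Pi_s,a_1)$. By (R2) this determines $G$. By (R1), each cell outside $H_{2,s}$ still belongs to $\Gamma_2$ with probability at most $e^{\lambda_s}/J$. So when $\#G<\Lambda Je^{-2\lambda_s}$, the set $\Gamma_2$ meets $G\setminus H_{2,s}$ with probability at most $\Lambda e^{-\lambda_s}$. Since $z^*\in\Gamma_1\cap\Gamma_2$,
\[
\PP(z^*\in H_{1,s+1})\le\PP(z^*\in H_{2,s})+e^{-L}+\Lambda e^{-\lambda_s}.
\]
The same holds with the machines exchanged. Thus $p_{s+1}\le p_s+2e^{-\lambda_s/2}$. Since $\lambda_s\ge2^s\lambda_0$ and $\lambda_0$ is large, we get $p_r\le1/4$.

The output is a function of $(\Pi_r,a_1)$, and success confines $z^*$ to $C\Lambda$ cells determined by this pair. By (R1), the probability of success with $\hat\theta\in Q$ is at most
\[
p_r+C\Lambda e^{\lambda_r}/J\le\tfrac14+Ce^{-3L/8}<0.6 .
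\]
This contradiction proves the claim.

With $q=D/(D+1)$ we have $\lambda_r=(B')^{1-q^r}\lambda_0^{q^r}$ and $\gamma_r=q^r/(1-q^r)$. The claim therefore gives
\[
C_4(B+L)>\frac L2\Big(\frac L{2\lambda_0}\Big)^{\gamma_r}.
\]
By \eqref{eq:trivial} the left side is at most $CB$. This completes the proof. \qed

\section*{Proof of Theorem~\ref{thm:D}}

Lemma~\ref{lem:hilbert}(c) covers flat spaces and products. An irreducible space and its dual have the same complexified pair $(\mathfrak g_{\CC},\sigma)$. By \eqref{eq:trace} they have the same $\rho(k)$. For lower bounds we may therefore take $M$ compact, irreducible and simply connected. We identify tangent and cotangent vectors by the metric.

\begin{lemma}\label{lem:cut}
Let $\omega$ be the highest restricted root, and let $m_\beta$ be the multiplicity of a root $\beta$. If $m_\omega$ is even, then $D\ge m_\omega$. If $m_\omega$ is odd, then
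\[
D\ge1+\sum_{\beta>0,\ \langle\beta,\omega\rangle\ne0}m_\beta .
\]
In both cases $D\ge2$.
\end{lemma}

\begin{proof}
We use the standard description of the cut locus \cite[Chapter VII]{Helg}, \cite{Crit}. The orbit space of the isotropy group at $o$ is isometric to the part of the closed Weyl chamber where $\langle\omega,H\rangle\le\pi$. On the orbit of $\exp H\cdot o$ we have $f=\|H\|^2$. The cut locus of $o$ lies over the face $\langle\omega,H\rangle=\pi$. Over the relative interior of this face, it is a submanifold $\Sigma$ of codimension $e=m_\omega+1$, on which $H$ is a smooth function.

Fix $\theta_0=\exp H_0\cdot o\in\Sigma$. For $\theta$ near $\theta_0$, let $\theta'$ be the nearest point of $\Sigma$ and $t=d_g(\theta,\theta')$. In the orbit space, $\theta'$ is the orthogonal projection of $\theta$ onto the face. Therefore
\[
f(\theta)=f(\theta')-\frac{2\pi}{\|\omega\|}\,t+t^2 .
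\]
The first and last terms are smooth in $\theta$. Let $\mathfrak n\subset T_oM$ be the normal space of $\Sigma$ at $\theta_0$, pulled back by $\exp H_0$. It contains $\omega$, because the geodesic $s\mapsto\exp(H_0-s\omega)\cdot o$ realizes the distance to $\Sigma$ for small $s>0$.

Let $p\in I_k$ with $k\ge2$. Such elements suffice to define $\cZ$. Translate the relation that gives $p$ by isometries $g_\theta$ depending smoothly on $\theta$, with $g_\theta o=\theta$ and $g_{\theta_0}=\exp H_0$. This gives a differential operator near $\theta_0$ with smooth coefficients, whose principal symbol at $\theta_0$ corresponds to $p$. By analytic continuation in $x$, it annihilates $\ell(\cdot,x)$ at $\theta$ whenever $x$ is outside the cut locus of $\theta$. In particular it annihilates $f$ off $\Sigma$, so it maps $t$ to a bounded function.

In Fermi coordinates $t=\|y\|$, with $y\in\R^e$ the normal variable. Let $p_{\mathfrak n}$ be the restriction of $p$ to $\mathfrak n$. On the normal slice through $\theta_0$, the operator maps $t$ to $p_{\mathfrak n}(\partial_y)\|y\|+O(\|y\|^{2-k})$. The first term is homogeneous of degree $1-k<0$, so it must vanish for $y\ne0$. As a distribution it is then supported at $0$, and its Fourier transform is a polynomial. Away from $0$, the Fourier transform of $\|y\|$ is a nonzero multiple of $\|\xi\|^{-e-1}$. Hence $p_{\mathfrak n}(\xi)$ is a polynomial multiple of $\|\xi\|^{e+1}$.

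If $m_\omega$ is even, then $p$ vanishes on the complex null cone of $\mathfrak n$, which has dimension $m_\omega$. If $m_\omega$ is odd, then $\|\xi\|^{e+1}$ is not a rational function, so $p_{\mathfrak n}=0$ and $\omega\in\cZ$. In that case $\cZ$ contains the cone over the isotropy orbit of $\omega$. The orbit has dimension $\sum_{\beta>0,\langle\beta,\omega\rangle\ne0}m_\beta$, and the complex dimension of $\cZ$ is at least the dimension of its set of real points.
\end{proof}

\emph{(a)} Let $d\ge2$. The sphere has one positive root, of multiplicity $d-1$. Lemma~\ref{lem:cut} gives $D\ge2\lfloor d/2\rfloor$, which settles even $d$.

Let $d$ be odd. Write $t=d_g(\theta,x)$ and $y=\cot t$. The radial Laplacian $\Delta=\partial_t^2+(d-1)y\,\partial_t$ satisfies
\[
\Delta t^2=2+2(d-1)ty,\qquad\Delta y^a=a(1+y^2)\big((a-1)y^{a-2}+(a+2-d)y^a\big).
\]
So $\Delta$ preserves the odd polynomials in $y$ of degree at most $d-2$. For any polynomial $u$, the difference $\Delta(t\,u(y))-t\,\Delta u(y)$ is a polynomial in $y$. By induction, $\Delta^jt^2=t\,u_j(y)+v_j(y)$ for $j\ge1$, with polynomials $u_j,v_j$ and $\deg u_j\le d-2$. This function is bounded as $t\to0$, so $\deg v_j\le d-3$.

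The functions $\Delta^jt^2$ thus lie in a finite-dimensional space, and a nonconstant polynomial in $\Delta$ annihilates $\ell(\cdot,x)$ for every $x$. Hence $\cZ$ lies in the null cone and $D\le d-1$. Duality gives the same value for $H^d$.

\emph{(b)} Let $p\ge2$. The space is the product of a line and the dual of $SU(p)/SO(p)$. The roots are $e_i-e_j$, with multiplicity one, and $2p-3$ positive roots are not orthogonal to $\omega=e_1-e_p$. So $D\ge2p-2$.

For the upper bound, differentiation in $\zeta$ verifies the identity
\[
\log^2\zeta=2\int_0^\infty\Big(\log\frac{\zeta+s}{1+s}-\frac{\log\zeta}{1+s}\Big)\frac{ds}s .
\]
Summing over the eigenvalues of $Y^{-1}X$ gives
\[
\ell(X,Y)=2\int_0^\infty\Big(\log\frac{\det(X+sY)}{\det((1+s)Y)}-\frac{\log\det X-\log\det Y}{1+s}\Big)\frac{ds}s .
\]
The integral converges locally uniformly for nearby complex $X$, so we may differentiate under it.

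For $p\ge3$, let $\Box$ be the determinant of the leading $3\times3$ block of $\big(\frac12(1+\delta_{ij})\,\partial/\partial X_{ij}\big)$. For symmetric $3\times3$ matrices $W$, the Cayley identity \cite{CSS} reads
\[
\Box(\det W)^a=a(a+\tfrac12)(a+1)(\det W)^{a-1}.
\]
Thus $\Box^2(\det W)^a$ has a double zero at $a=0$, and so $\Box^2\log\det W=0$. Taking a Schur complement gives $\Box^2\log\det(X+sY)=0$ for $s\ge0$. Therefore $\Box^2\ell(\cdot,Y)=0$.

It follows that the leading $3\times3$ minor of every $\xi\in\cZ$ vanishes. By orthogonal invariance, $\det(W^T\xi W)=0$ for every real $p\times3$ matrix $W$, and hence for every complex one. So $\operatorname{rank}\xi\le2$, which is automatic for $p=2$. In addition, $a\mapsto\ell(e^aX,Y)$ is quadratic, so $(\tr\xi)^3\in I$. The symmetric matrices of rank at most two form an irreducible variety of dimension $2p-1$, on which the trace is not identically zero. Hence $D\le2p-2$.

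\emph{(c)} The positive roots of $\CC P^p$ are $\omega$ and $\omega/2$, with multiplicities $1$ and $2p-2$. Lemma~\ref{lem:cut} gives $D\ge2p=d$.

\emph{(d)} We may assume $q\le p/2$. The positive roots are $e_i\pm e_j$ for $i<j\le q$, with multiplicity one, and $e_i$, with multiplicity $p-2q$. The highest root is $e_1+e_2$. Lemma~\ref{lem:cut} gives
\[
D\ge1+1+4(q-2)+2(p-2q)=2p-6 .
\]
Sending a subspace to the reflection in it identifies the Grassmannian, up to scale, with a component of the real points of the symmetric unitary matrices $U(p)/O(p)$. This component is totally geodesic, since complex conjugation is an isometry. The space $U(p)/O(p)$ is locally $\R\times SU(p)/SO(p)$. Part (b) and Lemma~\ref{lem:hilbert}(c) now give $D\le2p-2$. \qed

\end{document}
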